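# LIMIT LAWS FOR THE MAXIMUM LIKELIHOOD ESTIMATOR OF A MONOTONE DENSITY UNDER GENERAL CENSORING

Claude

*Autonomous unpublished manuscript*

A lifetime with a decreasing density is observed either exactly or through an interval containing it. We find the rate and the limit law of the nonparametric maximum likelihood estimator (NPMLE) of the density at an interior point. The censoring is noninformative and satisfies smoothness and nondegeneracy conditions. Follow-up is finite and is survived with positive probability. During follow-up the density is strictly decreasing and bounded away from 0 and ∞, with a continuous negative derivative near the point. The censoring then enters the limit only through a Lévy exponent. If this exponent is regularly varying with index $\alpha\in[0,2]$, the rate is $n^{1/(5-\alpha)}$ up to a slowly varying factor, this rate is optimal, and the standardized limit depends only on $\alpha$. Chernoff's distribution is the case $\alpha=2$, and the invelope of integrated Brownian motion is the case $\alpha=0$. Every intermediate index occurs and gives a different process, defined by an obstacle problem of order $4-\alpha$.

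*Key words and phrases.* Monotone density, interval censoring, double censoring, Chernoff's distribution, invelope, obstacle problem.

## 1. Introduction

Let $X$ be a lifetime whose distribution function $F$ has a decreasing density $f$ on a follow-up period $(0,1]$. We record a set $I$ containing $X$. It is a point $\{t\}$ with $t\le1$, an interval $(s,t]$ with $0\le s<t\le1$, or a half-line $(s,\infty)$ with $0\le s\le1$. The censoring is noninformative [Turnbull (1976), Heitjan and Rubin (1991)]. That is, there is a measure $\nu$ on these sets, equal to $q(t)\,dt$ on the points, with the following property. Given $X=y$, we record $\{y\}$ with probability $q(y)$, and the law of $I$ on the remaining sets is $1\{y\in I\}\nu(dI)$.

Let $\mathcal F$ be the class of continuous concave nondecreasing functions $H$ on $[0,1]$ with $H(0)=0$ and $H(1)\le1$. With $H'$ the left derivative, put
$$p_H(\{t\})=H'(t),\qquad p_H((s,t])=H(t)-H(s),\qquad p_H((s,\infty))=1-H(s).$$
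Then $I$ has $\nu$-density $p=p_F$. Given independent copies $I_1,\dots,I_n$, the NPMLE $F_n$ is any measurable maximizer of $\prod_i p_H(I_i)$ over $\mathcal F$. It uses no tuning parameter and no knowledge of $\nu$. Our subject is the limit law of $f_n=F_n'$.

For uncensored data, $f_n$ is the estimator of Grenander (1956), whose $n^{1/3}$ limit was found by Prakasa Rao (1969). Huang and Zhang (1994) obtained the limit under right censoring; see also Huang and Wellner (1995). The argument of Huang and Zhang uses two special facts. Their $F_n$ is the least concave majorant (LCM) of a self-consistency transform of itself, and it can be compared with the Kaplan–Meier estimator. For general $\nu$ there is no explicit estimator to compare with, and when $q=0$ the leading term of the LCM representation cancels.

For current status data, Dümbgen, Freitag and Jongbloed (2004) gave a uniform rate for concave least squares. Dümbgen, Freitag-Wolf and Jongbloed (2006) characterized $F_n$ under mixed case interval censoring and proved its consistency. Consistency of related estimators is proved by Dümbgen, Rufibach and Schuhmacher (2014), Jongbloed, van der Meulen and Pang (2019) and Chu, Ling and Yuan (2024). The theory of convex regression [Groeneboom, Jongbloed and Wellner (2001a, b)] suggests the answer for one inspection. Work on the unconstrained problem [Groeneboom and Wellner (1992), Birgé (1999)] suggests a logarithmic gain when two inspections can be close. We know of no published limit law for $f_n$ under double censoring or with more than one inspection.

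We prove one limit theorem for all these schemes, under conditions (C1)–(C4) below. It shows that the two classical limits of shape-constrained estimation are the endpoints of a family indexed by $[0,2]$. The intermediate members are projections of Gaussian noise in a nonlocal metric. In this they differ from the limits under dependence in Anevski and Hössjer (2006), which are slopes of convex minorants.

The proof studies the Lagrange multiplier of the concavity constraint. Nonnegativity of the multiplier, unlike concavity, survives multiplication by a cutoff, and this allows localization. We borrow induction on scales from elliptic regularity theory [Giaquinta (1983)] and the double commutator from the IMS localization formula [Cycon, Froese, Kirsch and Simon (1987)].

We write $P$ for the law of $I$, $P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(P_n-P)$ and $p_n=p_{F_n}$. The operator $\Phi(D)$ multiplies the Fourier transform $\hat h(\xi)=\int h(t)\exp(-i\xi t)\,dt$ by $\Phi(\xi)$, and $\|h\|_\Phi^2=(2\pi)^{-1}\int\Phi|\hat h|^2$. The space $\mathcal S_0$ consists of the Schwartz functions whose transforms vanish near 0. We fix a smooth even $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. The signs $\lesssim$ and $\asymp$ hide constant factors.

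## 2. Main results

For $h$ with $h(0)=0$, let $\dot h$ take the values $h'(t)$, $h(t)-h(s)$ and $-h(s)$ at $\{t\}$, $(s,t]$ and $(s,\infty)$. The Fisher information is the form
$$\mathcal E(h,g)=\int\dot h\,\dot g\,p^{-1}\,d\nu .$$
Fix $x\in(0,1)$ and assume the following.

**(C1)** $f$ is bounded and strictly decreasing on $(0,1]$, with $f(1)>0$ and $F(1)<1$. It is continuously differentiable near $x$, and $\gamma=-f'(x)>0$.

**(C2)** On the intervals $(s,t]$ with $s>0$, $\nu$ has density $w(s,t)(t-s)j(t-s)$. Here $w\ge0$ is Lipschitz, $j$ is positive and smooth on $(0,1]$, $z^l|j^{(l)}(z)|\le C_l\,j(z)$ for every $l$, and $\int_0^1z^2j(z)\,dz<\infty$. For $t$ near $x$, the sets $(0,t]$ and $(t,\infty)$ have Lipschitz $\nu$-densities $g_0(t)$ and $g_1(t)$, and $q$ is Lipschitz.

**(C3)** Either $q(x)>0$, or else $q=0$ near $x$ and $g_0(x)+g_1(x)>0$. In the second case, $w(x,x)>0$ unless $j$ is integrable.

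**(C4)** $\int_0^1h^2\lesssim\mathcal E(h,h)$ for all Lipschitz $h$ with $h(0)=0$.

Condition (C4) holds if $q$, or $g_0+g_1$, is bounded away from zero on $(0,1)$. Extend $w$ by symmetry, and define
$$k(s,t)=\frac{w(s,t)\,(t-s)\,j(|t-s|)}{F(t)-F(s)},\qquad \kappa=\frac{g_0}{F}+\frac{g_1}{1-F},$$
$$\psi(\xi)=\frac{q(x)}{f(x)}\xi^2+\kappa(x)+\int_0^1\{1-\cos\xi(t-x)\}\,k(x,t)\,dt.\tag{2.1}$$
This is a Lévy–Khintchine formula. Exact observations supply the Gaussian part, one-sided observations the killing, and bounded intervals the jumps. Choose $\delta_n\to0$ with
$$n\gamma^2\delta_n^5\,\psi(1/\delta_n)\to1.\tag{2.2}$$

Call an even, positive, smooth function $\Phi$ on $\mathbb R\setminus\{0\}$ *admissible* if $\Phi(1)=1$ and
$$|\xi^l\Phi^{(l)}(\xi)|\le C_l\Phi(\xi)\quad(l\ge1),\qquad C_0^{-1}\le\Phi(T\xi)/\Phi(\xi)\le C_0T^2\quad(T\ge1).\tag{2.3}$$
Let $Z$ be a centered Gaussian process on $\mathcal S_0$, linear in its argument, with $EZ(h)^2=\|h\|_\Phi^2$. The *limit problem* is to find continuous functions $u,\lambda$ on $\mathbb R$, with $u(0)=0$, such that:

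- **(a)** $\mu=dt-u''$ is a nonnegative measure, $\lambda\ge0$, and $\lambda=0$ on the support of $\mu$.
- **(b)** $\int\lambda h''+\int u\,\Phi(D)h=Z(h)$ for $h\in\mathcal S_0$.
- **(c)** $\lambda(t)=O(|t|^{1/4})$ as $|t|\to\infty$, and $u'(R\,\cdot)\to0$ as a distribution when $R\to\infty$.

By (a) and (c), the monotone functions $u'(Rt)/R-t$ converge pointwise to $-t$. Thus $u'(t)=o(|t|)$, and the integrals in (b) converge. We put $S_\Phi(t)=u'(t)-t$, and write $S_\alpha$ when $\Phi(\xi)=|\xi|^\alpha$.

**THEOREM 1.** *Assume (C1)–(C4). Every subsequence has a further subsequence along which $\psi(\xi/\delta_n)/\psi(1/\delta_n)$ converges, for all $\xi\ne0$, to an admissible $\Phi$. For each such $\Phi$ the limit problem has almost surely exactly one solution. Along the corresponding subsequence, the finite-dimensional distributions of*
$$\frac{f_n(x+\delta_nt)-f(x)}{\gamma\delta_n},\qquad t\in\mathbb R,$$
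*converge to those of $S_\Phi$. In particular, $f_n(x)-f(x)=O_p(\delta_n)$. If $\psi$ is regularly varying at infinity with index $\alpha$, the whole sequence converges, with limit $S_\alpha$.*

**COROLLARY 1.** *Assume (C1)–(C4), and write $f=f(x)$, $w=w(x,x)$ and $c_\alpha=\int_{\mathbb R}(1-\cos z)|z|^{-1-\alpha}dz$. Then $b_n\{f_n(x)-f(x)\}$ converges in distribution in each of the following cases.*

| Censoring | $b_n$ | Limit |
|---|---|---|
| $q(x)>0$ | $\{nq(x)/(f\gamma)\}^{1/3}$ | $S_2(0)$ |
| $q(x)=0$, $j(z)\sim z^{-1-\alpha}$ at 0, $0<\alpha<2$ | $\{nc_\alpha w/(f\gamma^{3-\alpha})\}^{1/(5-\alpha)}$ | $S_\alpha(0)$ |
| $q(x)=0$, $j(z)\sim 1/z$ at 0 | $\{2wn\log n/(5f\gamma^3)\}^{1/5}$ | $S_0(0)$ |
| $q(x)=0$, $j$ integrable | $\{n\psi(\infty)/\gamma^3\}^{1/5}$ | $S_0(0)$ |

In the next theorem, $W$ is a two-sided standard Brownian motion.

**THEOREM 2.** *For every $\alpha\in[0,2]$, the process $S_\alpha$ exists and is the limit in Theorem 1 for some censoring scheme. The process $S_\alpha(t)+t$ is stationary, with a symmetric nondegenerate marginal law. Different values of $\alpha$ give different laws for the process. In law, $S_2$ is the slope of the LCM of $W(t)-t^2/2$, and $-S_0$ is the third derivative of the invelope of $\int_0^tW+t^4/24$.*

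**THEOREM 3.** *Assume (C1)–(C4). There are $c>0$ and distributions $F^{(n)}$ satisfying (C1) with the following property. For all large $n$, every estimator of the density at $x$ errs by at least $c\delta_n$, with probability at least $1/4$, under $F$ or under $F^{(n)}$.*

**EXAMPLE 1.** Right, double and partly interval censoring fall under the first row of Corollary 1 when they satisfy the conditions with $q(x)>0$. (Take $w=0$ and $j=1$ if no interval with two inspections occurs.) The limit is the same as that of Grenander's estimator from $nq(x)$ uncensored observations. For right censoring it agrees with Theorem 3 of Huang and Zhang (1994), whose conditions are weaker than ours in that case. Current status data fall under the last row.

**EXAMPLE 2.** A subject is inspected at $U$ and $U+T$, and inspections outside $(0,1]$ are ignored. Let $U$ be uniform on $(-1,1)$. Let $T$ be independent of $U$, with density proportional to $zj(z)$ on $(0,1]$. Then $w$ is constant, and $g_0,g_1$ are smooth and at least $1/2$ on $(0,1)$. A uniform gap gives the rate $(n\log n)^{1/5}$. A gap density proportional to $z^{-\alpha}$ gives the index $\alpha\in(0,1)$. One proportional to $z^{-1}(1-\log z)^{-2}$ gives the index 1.

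**EXAMPLE 3.** Let the inspection times be the points of $(0,1]$ in the closed range of a $\beta$-stable subordinator started at $-1$, where $0<\beta<1$. The gaps have intensity $C(1+s)^{\beta-1}(t-s)^{-1-\beta}$. Conditions (C2)–(C4) hold, and $\alpha=1+\beta$. Thus monitoring on this set of dimension $\beta$ gives the rate $n^{1/(4-\beta)}$.

Section 3 gives the likelihood conditions and a global bound. Section 4 linearizes the likelihood conditions near $x$. Theorem 1 is proved in Section 5, using two deterministic lemmas proved in the Appendix. The remaining results are proved in Section 6.

## 3. Likelihood conditions and consistency

Linear interpolation between the observed endpoints does not decrease the likelihood, so $F_n$ exists by compactness. Differentiating toward $H\in\mathcal F$ gives
$$P_n(p_H/p_n)\le1.\tag{3.1}$$
As in Theorem 1 of Huang and Zhang (1994), we apply this to $U_t(y)=\min(y/t,1)$. Set
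$$\Lambda(t)=t\{1-P_n(p_{U_t}/p_n)\}.$$
This function is nonnegative and right-continuous, with left limits. The estimator $F_n$ is a mixture of the $U_t$ and the zero function, with weights $-t\,df_n(t)$ on $(0,1)$. Since (3.1) is an equality at $H=F_n$,
$$\Lambda=0\quad\text{almost everywhere for }df_n\text{ on }(0,1).\tag{3.2}$$
For $h\in C_c^\infty(0,1)$ we have $h=-\int tU_t\,h''(t)\,dt$ and $\int th''(t)\,dt=0$. Therefore
$$\int\Lambda h''=P_n(\dot h/p_n).\tag{3.3}$$

Let $J_r=(x-r,x+r)$. Choose $r_0$ so small that $J_{6r_0}$ has closure in $(0,1)$ and the local conditions in (C1)–(C3) hold on it. We also require that $1/2\le-f'/\gamma\le2$ there, and that $q$ and $w$ are bounded away from zero there if they are positive at $x$ and $(x,x)$, respectively. Put $J=J_{5r_0}$, $e=F_n-F$ and $\varepsilon=n^{-1/3}$, and define
$$N(g)^2=\int_0^1g^2+q(x)\int_Jg'^2+\int_J\int_0^1\{g(s)-g(t)\}^2j(|s-t|)\,dt\,ds.$$

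**LEMMA 1.** *$N(e)=O_p(\varepsilon)$ and $\sup_J(|e|+|e'|)=o_p(1)$. Moreover, $\int\varphi e=o_p(\varepsilon)$ for each fixed $\varphi\in C_c^\infty(J)$.*

**PROOF.** We use the bounded likelihood ratio for convex models [van de Geer (2000)], after removing a possible spike of $f_n$ at 0. Let $L_H=(p-p_H)/(p+p_H)$, so that
$$PL_H=\frac12\int\frac{(p-p_H)^2}{p+p_H}\,d\nu\ge\frac12PL_H^2.$$
Take $B\ge35f(0+)$ with $1/B<x-6r_0$, and let $\tilde F(t)=\min\{F_n(t),Bt\}$. There is a $t_0\le1/B$ such that $\tilde F(t)=Bt$ on $[0,t_0]$ and $\tilde F=F_n$ on $[t_0,1]$. Write $L=L_{\tilde F}$, $d^2=PL$, $\tilde e=\tilde F-F$ and $\mathcal I=\{I:I\subset(0,t_0]\}$.

Off $\mathcal I$ we have $p_{\tilde F}\ge p_n$, so $L_{F_n}\ge L-2\cdot1_{\mathcal I}$ everywhere. On $\mathcal I$ we have $p_{\tilde F}\ge35p$, and hence $(p-p_{\tilde F})^2/(p+p_{\tilde F})\ge p_{\tilde F}-3p\ge32p$. Thus $P\mathcal I\le d^2/16$. The sets $\mathcal I$ are nested in $t_0$, so binomial tail bounds for uniform order statistics give $P_n\mathcal I\le2P\mathcal I+O_p(1/n)$.

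Suppose $H\in\mathcal F$ has $p_H=(1+\sigma)p$ with $|\sigma|\le1$. The inequality $p/p_n\ge1+2L_{F_n}$ and (3.1) give
$$\tfrac12P_n\sigma+P_n\{(1+\sigma)L\}\le4P_n\mathcal I\le d^2/2+O_p(1/n).\tag{3.4}$$

The ratio $p_H/p$ is the conditional expectation of $(dH/dF)(X)$ given $I$, with $(1,\infty)$ treated as one atom. Bounded monotone functions have $L_2$ bracketing entropy $O(1/\eta)$ at radius $\eta$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. By Jensen's inequality, so does $\{L_H:H'\le B\}$. The expected supremum of $|\mathbb G_n|$ over the members with $PL_H^2\le\eta^2$ is therefore $O(\eta^{1/2}+\eta^{-1}n^{-1/2})$ [ibid., Lemma 3.4.2].

For $\sigma=0$, (3.4) gives $d^2/2\le|(P_n-P)L|+O_p(1/n)$. Peeling over dyadic values of $d$ yields $d=O_p(\varepsilon)$. As $p_{\tilde F}/p$ is bounded, $\mathcal E(\tilde e,\tilde e)=O_p(\varepsilon^2)$.

Since $\tilde e(t)\gtrsim t$ on $[0,t_0]$, condition (C4) gives
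$$\int(F_n-\tilde F)^2\le B^2t_0^3\lesssim\int\tilde e^2=O_p(\varepsilon^2).$$
So $\int e^2=O_p(\varepsilon^2)$, and concavity gives the uniform convergence on $J$. The part of $N(e)^2$ with $|s-t|\ge r_0$ is $O(\int e^2)$. The remaining terms involve only $J_{6r_0}$, where $e=\tilde e$. In each case of (C3) they are $O(\mathcal E(\tilde e,\tilde e)+\int\tilde e^2)$.

For the last assertion, let $h'=\vartheta\circ f$ with $\vartheta$ Lipschitz. Then $F\pm ch\in\mathcal F$ for small $c>0$. Applying (3.4) with $\sigma=\pm c\dot h/p$ gives $P(L\dot h/p)=O_p(n^{-1/2})$. Because $L=-\dot{\tilde e}/(2p)+O(\dot{\tilde e}^2/p^2)$, it follows that $\mathcal E(h,\tilde e)=O_p(n^{-1/2})$.

Since $f$ is injective, these $h'$ are dense in $L_2(0,1)$. Also $\mathcal E(h,h)\lesssim\int h'^2$. So these $h$ are dense in the completion of the Lipschitz functions under $\mathcal E$. By (C4), the functional $g\mapsto\int\varphi g$ is represented by an element of that completion. Approximating this element by such an $h$ gives $\int\varphi e=\int\varphi\tilde e=o_p(\varepsilon)$. □

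## 4. Local linearization

Define
$$\Psi(\xi)=1+q(x)\xi^2+\int_0^1\min(1,\xi^2z^2)j(z)\,dz,\qquad s(r)=\{r\Psi(1/r)\}^{1/2}.$$
On $(0,\infty)$, $\Psi$ is nondecreasing and $\Psi(\xi)/\xi^2$ is nonincreasing. By (C2), $j$ varies by a bounded factor on each interval $[z,2z]$. Averaging the cosine over its periods therefore gives
$$\int_0^1\min(1,\xi^2z^2)j(z)\,dz\lesssim1+\int_0^{r_0}(1-\cos\xi z)j(z)\,dz.\tag{4.1}$$
With (C3), this shows that $\psi\asymp\Psi$ at infinity. Hence $n^{-1/3}\lesssim\delta_n\lesssim n^{-1/5}$.

Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to 1 on $J_{3r_0}$ and supported in $J_{4r_0}$. By (4.1) and Plancherel's theorem, $\|\zeta g\|_\Psi\lesssim N(g)$.

We need a smooth version of $\psi$. Take $k=0$ outside the unit square, and set
$$k_0(z)=\frac{w(x,x)}{f(x)}\,j(|z|)\,\chi(2z/r_0),\qquad k_1(z)=k(x,x+z)-k_0(z).$$
Then $k_1$ is supported in $[-1,1]$, and $|k_1(z)|\lesssim|z|j(|z|)$. Define
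$$\psi_0(\xi)=\frac{q(x)}{f(x)}\xi^2+\kappa(x)+\int(1-\cos\xi z)k_0(z)\,dz,$$
$$\tilde\psi(\xi)=\psi_0(\xi)+\int\{1-\exp(-\xi^2z^2)\}k_1(z)\,dz+C\exp(-\xi^2).$$
In $\psi-\tilde\psi$, the integral over $|z|<z_0$ is $O(z_0\Psi(\xi))$. The rest tends to 0 as $\xi\to\infty$, by the Riemann–Lebesgue lemma. Hence $\tilde\psi/\psi\to1$ at infinity, and for large $C$ we have $\tilde\psi\asymp\Psi$ on $\mathbb R$.

Applying $\xi\partial_\xi$ to the cosine integral replaces $k_0$ by $-(zk_0)'$. Thus (C2) gives $|\xi^l\tilde\psi^{(l)}|\lesssim\Psi$ for every $l$. It follows that the functions
$$\Phi_n(\xi)=\tilde\psi(\xi/\delta_n)/\tilde\psi(1/\delta_n)$$
are admissible with common constants. They are relatively compact in $C^\infty(\mathbb R\setminus\{0\})$, which proves the first assertion of Theorem 1.

Let
$$\mathcal T(r)=\{h\in C_c^\infty(J_r):\|h''\|_1\le1/r\},\qquad\mathcal C=\{H\in\mathcal F:H'\ge f(1)/2\text{ on }J\}.$$
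Each $h\in\mathcal T(r)$ has $|h|\le1$, $|h'|\le1/r$ and $\|h\|_\Psi\lesssim s(r)$. By Lemma 1, we may assume $F_n\in\mathcal C$.

**LEMMA 2.** *Let $\mathcal G(r)=\{\dot h/p_H:h\in\mathcal T(r),\,H\in\mathcal C\}$. For $r\le4r_0$, $E\sup_{\mathcal G(r)}|\mathbb G_ng|\lesssim s(r)$. If $r=R\delta_n$ with $R$ fixed, then*
$$\lim_{\sigma\downarrow0}\limsup_n\,s(r)^{-1}E\sup\{|\mathbb G_n(g-\bar g)|:g,\bar g\in\mathcal G(r),\ P(g-\bar g)^2\le\sigma^2s(r)^2\}=0.$$

**PROOF.** Only sets $I$ with an endpoint in $J_r$ matter. For them $p_H/p\asymp1$, and an envelope is $M=C/\max\{r,\min(|I|,1)\}$. By (C2), $PM^2\lesssim s(r)^2$.

Each $h\in\mathcal T(r)$ is a signed mixture, of total weight at most 1, of tent functions on $J_r$ with slopes at most $1/r$. Their increments are piecewise polynomial in the endpoints of $I$ and the position of the peak. So the corresponding functions $\dot h/p$ form a VC-subgraph class whose index does not depend on $r$.

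For $I\subset J$, the average of $H'$ over $I$ is a mixture, of bounded weight, of the averages of $1_{(0,t]}$ over $I$. These averages are linearly ordered in $t$. For the other relevant $I$ we have $|I|\ge r_0$, and $p_H$ is a difference of bounded monotone functions of the endpoints.

Convex hulls of VC-subgraph classes have uniform entropy $O(\eta^{-v})$, with $v<2$, at radius $\eta$ relative to the envelope [van der Vaart and Wellner (1996), Corollary 2.6.12]. This bound passes to $\mathcal G(r)$, since $p_H/p\asymp1$. For a class with this entropy, $E\sup|\mathbb G_ng|\lesssim(PM^2)^{1/2}$ [ibid., Theorem 2.14.1].

If also $Pg^2\le\sigma^2PM^2$, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$E\sup|\mathbb G_ng|\lesssim\sigma^{1-v/2}(PM^2)^{1/2}+\sigma^{-v}n^{-1/2}\|M\|_\infty.$$
Apply this to differences, with envelope $2M+s(r)$. By (2.2), $n^{-1/2}\|M\|_\infty/s(r)=O(\delta_n)$, and the claim follows. □

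Write $\mathcal E_H,k_H,\kappa_H$ for $\mathcal E,k,\kappa$ with $H$ in place of $F$. Since $\int\dot h\,d\nu=0$, equation (3.3) becomes
$$\int\Lambda h''+\mathcal E_{F_n}(h,e)=n^{-1/2}\mathbb G_n(\dot h/p_n),\qquad h\in C_c^\infty(J_{4r_0}).\tag{4.2}$$
By Lemmas 1 and 2 and the Cauchy–Schwarz inequality, $\int\Lambda h''=O_p(\varepsilon)$ uniformly over $\mathcal T(4r_0)$. By duality, $\Lambda$ is uniformly within $O_p(\varepsilon)$ of an affine function on $J_{4r_0}$. Consistency and (3.2) show that, with probability tending to 1, $\Lambda$ has a zero in each of $(x-2r_0,x-r_0)$ and $(x+r_0,x+2r_0)$. Hence
$$\sup_{J_{4r_0}}\Lambda=O_p(\varepsilon).\tag{4.3}$$

**LEMMA 3.** *Let $r\le r_0$, $h\in\mathcal T(r)$ and $\int h=0$. Then*
$$\Big|\mathcal E_H(h,g)-\int\zeta g\,\tilde\psi(D)h\Big|\lesssim r\,s(r)N(g)$$
*in each of two cases: (i) $H=F$ and $g$ is Lipschitz; (ii) $H=F_n$, $g=e$, and $|e'(t)|\le\gamma(r+|t-x|)$ on $J$.*

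**PROOF.** Let $d_r=\int_{|z|>3r}k_1$. Split the integral in $\tilde\psi$ at $|z|=3r$, and use the Cauchy–Schwarz inequality on the outer part. This gives
$$|\tilde\psi(\xi)-\psi_0(\xi)-d_r|\lesssim r\Psi(\xi)+|\xi|^{-1}\{\Psi(1/r)\Psi(\xi)\}^{1/2}.$$
As $\int h=0$, we have $\|\hat h/\xi\|_2\lesssim r^{3/2}$. So $\tilde\psi$ may be replaced by $\psi_0+d_r$, with an error $O(rs(r)N(g))$.

Now compare term by term with
$$\mathcal E_H(h,g)=\int\frac{qh'g'}{H'}+\int\kappa_Hhg+\frac12\iint\{h(s)-h(t)\}\{g(s)-g(t)\}k_H(s,t)\,ds\,dt.$$
Put $\Delta(s,t)=k_H(s,t)-k_0(t-s)$. For $s,t\in J_{3r}$, we have $|\Delta|\lesssim rj(|t-s|)$ and $|q/H'-q(x)/f(x)|\lesssim rq(x)$. By the Cauchy–Schwarz inequality, these parts contribute $O(rs(r)N(g))$. What remains is $\int hb$, where
$$b(s)=\int^*\{g(s)-g(t)\}\Delta(s,t)\,dt+\{\kappa_H(s)-\kappa(x)-d_r\}g(s)$$
and $\int^*$ is over $[0,1]\setminus J_{3r}$.

For such $t$ and for $s\in J_r$, the quotient $\{H(t)-H(s)\}/(t-s)$ is bounded away from zero. It equals $f(x)+O(|t-x|)$ and has a bounded derivative in $s$. With (C2), this gives $|\partial_s\Delta(s,t)|\lesssim j(|t-x|)$. Let
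$$Q(s)=|g(s)|+\int^*|g(s)-g(t)|\,j(|t-s|)\,dt.$$
Since $\int^*j(|t-x|)\,dt\lesssim\Psi(1/r)$, we have $\int_{J_r}Q^2\lesssim\Psi(1/r)N(g)^2$. For $s,s'\in J_r$,
$$b(s)-b(s')=\{g(s)-g(s')\}\Big[\int^*\Delta(s,t)\,dt-d_r+\kappa_H(s)-\kappa(x)\Big]+O(rQ(s')).$$

In case (i), the bracket vanishes at $s=x$, so it is $O(r\Psi(1/r))$. In case (ii), it differs from its value in case (i) by $O(Q(s)/r)$, while $|e(s)-e(s')|\lesssim r^2$. In both cases,
$$|b(s)-b(s')|\lesssim r\Psi(1/r)|g(s)-g(s')|+r\{Q(s)+Q(s')\}.$$
Finally, $\min(1,r^2\xi^2)\le\Psi(\xi)/\Psi(1/r)$, so Plancherel's theorem gives
$$r^{-1}\iint_{J_r^2}\{g(s)-g(s')\}^2\,ds\,ds'\lesssim N(g)^2/\Psi(1/r).$$
Thus $b$ is within $O(r\Psi(1/r)^{1/2}N(g))$ of a constant in $L_2(J_r)$. The lemma follows from $\int h=0$ and $\|h\|_2\lesssim r^{1/2}$. □

## 5. Asymptotic distribution

For an admissible $\Phi$, a function $\lambda\ge0$, and numbers $K\ge1$ and $0\le\eta\le1$, define
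$$A(R)=R^4\Phi(1/R),\qquad\theta(R)=\frac1{RA(R)}\int_{-R}^R\lambda,\qquad\omega(R)=\frac{K(R^{1/4}+\eta R)}{\{RA(R)\}^{1/2}}.$$
By (2.3), $\omega(2R)\asymp\omega(R)$, and $\omega(TR)\lesssim T^{-1/2}\omega(R)$ for $T\ge1$. Let $\|h\|_*=\int(1+|t|)^4|h''(t)|\,dt$.

The next two lemmas are proved in the Appendix. In Lemma 4, all constants depend only on those in (2.3).

**LEMMA 4.** *There is a constant $C_*\ge1$ with the following property. Let $u$ be locally Lipschitz with $u(t)=o(t^2)$. Let $\lambda\ge0$ be right-continuous, and let $Z(h)=\int\lambda h''+\int u\,\Phi(D)h$. Suppose $C_*K^2\le R_0\le R_*<\infty$ and:*

1. *On $(-40R_*,40R_*)$, $\mu=c(t)\,dt-u''$ is a nonnegative measure, where $1/2\le c\le2$, and $\lambda=0$ almost everywhere for $\mu$.*
2. *$\theta(R)\le\omega(R)$ for $R\ge R_*$.*
3. *$|Z(h(\cdot/R))|\le\|h\|_*\,\omega(R)A(R)/R$ for $h\in\mathcal S_0$ and $R\ge R_0$.*

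*Then, for $R_0\le R\le R_*$ and $\varphi\in C_c^\infty(-40,40)$,*
$$\theta(R)\lesssim\omega(R),\qquad\sup_{|t|<R}\lambda(t)\lesssim A(R),\tag{5.1}$$
$$|\langle u'',\varphi(\cdot/R)\rangle|\lesssim R\omega(R)\|\varphi\|_{C^6},\qquad\sup_{|s|,|t|\le R}|u'(s)-u'(t)|\lesssim R\omega(R)^{1/8}.\tag{5.2}$$

**LEMMA 5.** *For admissible $\Phi$, and any given right side in (b), the limit problem has at most one solution.*

**PROOF OF THEOREM 1.** Write $\delta=\delta_n$, and work along a subsequence on which $\Phi_n\to\Phi$. We first check the hypotheses of Lemma 4, then deduce the rate, then obtain compactness, and finally identify the limit. Events whose probability tends to zero are ignored.

*Step 1: rescaling.* Define
$$u_n(t)=\frac{(\zeta e)(x+\delta t)-e(x)}{\gamma\delta^2},\qquad\lambda_n(t)=\frac{(\zeta\Lambda)(x+\delta t)}{\gamma\delta^4\tilde\psi(1/\delta)}.$$
In Steps 1–3, the functions $A,\theta,\omega$ refer to $\Phi_n$, $\lambda_n$ and $\eta=\delta n^{1/6}$. Note that $\eta\to0$. Let $R_*=r_0/(40\delta)$.

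Hypothesis 1 of Lemma 4 holds by (3.2), with $c(t)=-f'(x+\delta t)/\gamma$. For $r=R\delta\ge r_0/40$, (4.3) gives $\theta(R)\le O_p(\varepsilon)r^{-4}$, whereas $\omega(R)\gtrsim K\varepsilon r^{-3/2}$. So hypothesis 2 holds with a random $K=O_p(1)$. We enlarge $K$ as needed below.

Let $Z_n(h)=\int\lambda_nh''+\int u_n\Phi_n(D)h$ and $h_\delta=h((\cdot-x)/\delta)$. If $\int h=0$, then
$$Z_n(h)=\frac{\int\zeta\Lambda h_\delta''+\int\zeta e\,\tilde\psi(D)h_\delta}{\gamma\delta^3\tilde\psi(1/\delta)}.\tag{5.3}$$
By (2.2), the denominator is asymptotic to $\{\delta\tilde\psi(1/\delta)/n\}^{1/2}$, which is of order $n^{-1/2}s(\delta)$.

Let $\rho$ be the least number in $[1,\infty)$ such that
$$|e'(x+\delta t)|\le\gamma\delta(\rho+|t|)\quad\text{whenever }x+\delta t\in J.$$
Take $R\ge\rho$, $r=R\delta$, and a test function $h_\delta\in\mathcal T(r)$ with integral zero. We claim that the numerator in (5.3) is bounded by
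$$O_p(1)\,s(r)\,(n^{-1/2}R^{1/4}+\varepsilon r),$$
uniformly in $R$ and the test function. For $r\le r_0$, this follows from (4.2) and Lemmas 1–3. The factor $R^{1/4}$ allows the expectations in Lemma 2 to be summed over dyadic $R$. For $r>r_0$, it follows from (4.3) and $\|\zeta e\|_\Psi=O_p(\varepsilon)$. Consequently
$$|Z_n(h(\cdot/R))|\le\|h''\|_1\,\omega(R)A(R)/R\tag{5.4}$$
for $R\ge\rho$ and $h\in C_c^\infty(-1,1)$ with $\int h=0$.

For $h\in\mathcal S_0$, let $h_l=\chi(\cdot/2^l)(h-c_l)$, where the constant $c_l$ makes $\int h_l=0$. Then $\|(h_l-h_{l-1})''\|_1\lesssim2^{-4l}\|h\|_*$. The function $\omega(R)A(R)/R$ grows by a factor $O(T^{3/2})$ when $R$ is multiplied by $T\ge1$. Applying (5.4) at scale $2^{l+1}R$ therefore gives
$$|Z_n((h_l-h_{l-1})(\cdot/R))|\lesssim2^{-3l/2}\|h\|_*\,\omega(R)A(R)/R\tag{5.5}$$
whenever $2^{l+1}R\ge\rho$. Summing over $l\ge0$, with $h_{-1}=0$, gives hypothesis 3 for all $R\ge\rho$.

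*Step 2: the rate.* By Lemma 1, $\rho\delta=o_p(1)$. So Lemma 4 applies with $R_0=\max(\rho,C_*K^2)$.

Fix $\varphi_0\in C_c^\infty(-1,1)$ with integral 1, and let $m_n(R)=\int u_n'(Rt)\varphi_0(t)\,dt$. By (5.2), $|m_n(T)-m_n(T')|\lesssim T\omega(T)$ for $R_0\le T\le R_*$ and $T\le T'\le2T$.

We have both $\Phi_n(1/T)\gtrsim T^{-2}$ and $\Phi_n(1/T)\gtrsim n\delta^5$. Hence also $\Phi_n(1/T)\gtrsim T^{-4/3}(n\delta^5)^{1/3}$. Using the first and third bounds on the two terms of $\omega$ gives
$$T\omega(T)\lesssim K\{T^{-1/4}+(\delta T)^{1/6}\}.$$
Summing over dyadic scales, we obtain
$$|m_n(R)|\lesssim K(R^{-1/4}+r^{1/6})+|m_n(r/\delta)|,\qquad R_0\le R\le r/\delta\le R_*.\tag{5.6}$$
For fixed $r$, integration by parts and the last assertion of Lemma 1 give $m_n(r/\delta)=o_p(\varepsilon/\delta)=o_p(1)$.

Take $r=r_0/40$ in (5.6), and use (5.2). For $R_0\le R\le R_*$,
$$\sup_{|t|\le R}|u_n'(t)|\lesssim K+R(KR^{-1/2})^{1/8}.$$
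So this supremum is at most $R/4$ when $R\ge CK^2$, for a large constant $C\ge C_*$.

Suppose that $\rho>CK^2$. Then $|u_n'(t)|\le\max(\rho,|t|)/4$ for $|t|\le R_*$. For the remaining $t$, consistency gives $|e'(x+\delta t)|\le\gamma\delta|t|$ on $J$. Together these contradict the minimality of $\rho$. Hence $\rho\le CK^2$, and
$$|u_n'(t)|\lesssim K^2+|t|\quad(t\in\mathbb R),\qquad\int_{-R}^R\lambda_n\lesssim KR^5\quad(R\ge CK^2).\tag{5.7}$$

*Step 3: compactness and the noise.* Fix $R$, and consider $h\in C_c^\infty(-R,R)$ with $\int h=0$ and $\|h''\|_1\le1$. Apply Lemma 3 at scale $\delta\max(R,\rho)$. Since $\eta\to0$, we have, uniformly in such $h$,
$$Z_n(h)=\{\delta\tilde\psi(1/\delta)\}^{-1/2}\,\mathbb G_n(\dot h_\delta/p_n)+o_p(1).\tag{5.8}$$

Next, $P(\dot h_\delta/p_n-\dot h_\delta/p)^2=o_p(s(\delta)^2)$. Indeed, $|p_n/p-1|\lesssim\sup_J|e'|$ when $I\subset J$, and the other sets contribute $O(\delta\{\sup_Je^2+\int e^2\})$. So Lemma 2 allows us to replace $p_n$ by $p$ in (5.8).

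By Lemma 3(i), the resulting variance is $\|h\|_{\Phi_n}^2+o(1)$, which tends to $\|h\|_\Phi^2$. The summands are uniformly $O(\delta)$. Thus $Z_n(h)$ converges in law to $N(0,\|h\|_\Phi^2)$. By (5.5), this extends to every $h\in\mathcal S_0$.

To control $\lambda_n$, take $\varphi\in C_c^\infty(-1,1)$ with $\hat\varphi(\xi)=1+O(\xi^6)$, and let $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$. Let $g_\sigma$ be the compactly supported function whose second derivative is the unit mass at 0 minus $\varphi_\sigma$. Then $\int g_\sigma=0$, $\|g_\sigma'\|_2\lesssim\sigma^{1/2}$, and $g_\sigma'$ has variation $O(1)$. Almost everywhere,
$$\lambda_n-\varphi_\sigma*\lambda_n=g_\sigma*Z_n-g_\sigma*\Phi_n(D)u_n.$$

Apply (5.8) and Lemma 2 to mollified translates of $g_\sigma$. They show that the first term on the right tends to zero in probability, uniformly on compact sets, as $n\to\infty$ and then $\sigma\to0$.

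The second term is the convolution of $u_n'$ with a kernel whose transform is a constant times $\Phi_n(\xi)\{1-\hat\varphi(\sigma\xi)\}/\xi^3$. This transform and its first two derivatives have $L_2$ norm $O(\sigma^{1/2})$. By (5.7), the second term is $O(K^2\sigma^{1/2})$ on compact sets.

For fixed $\sigma$, the functions $\varphi_\sigma*\lambda_n$ have tight $C^1$ norms on compact sets, again by (5.7). Hence $(u_n,\lambda_n)$ is asymptotically tight for locally uniform convergence, and its limits are continuous.

*Step 4: the limit.* Choose $r=r_n\to0$ in (5.6), so slowly that $r_n/\delta\to\infty$ and $m_n(r_n/\delta)=o_p(1)$. Pass to a further subsequence and an almost sure representation, in which $(u_n,\lambda_n)\to(u,\lambda)$ and the constants $K$ converge.

The measures $\mu$ converge vaguely and $\lambda_n$ converges locally uniformly, so (a) holds. By (5.7), for $h\in\mathcal S_0$,
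$$Z_n(h)\to Z(h):=\int\lambda h''+\int u\,\Phi(D)h.$$
By Step 3, $Z$ has the required Gaussian law. This is (b).

The bound on $\theta$, the first bound in (5.2), and hypothesis 3 all pass to the limit, with $\eta=0$, for $R\ge CK^2$. Also, (5.6) gives $\int u'(Rt)\varphi_0(t)\,dt=O(R^{-1/4})$. Every test function is a multiple of $\varphi_0$ plus the derivative of a test function, and $R\omega(R)\to0$. Hence $u'(R\,\cdot)\to0$ as a distribution. In particular, $u(t)=o(t^2)$.

It remains to bound the growth of $\lambda$. For an integer $y$, let $K_y$ be the least $K\ge1$ for which hypothesis 3 holds for the noise recentered at $y$, with $\eta=0$ and $R_0=1$. We have just seen that hypothesis 3 holds at $y=0$ for large $R$. Bounded scales are comparable, so $K_0<\infty$ almost surely.

By separability, $K_0$ is the maximum of 1 and a countable supremum of absolute values of jointly Gaussian variables. A finite supremum of this kind has an exponential moment [Fernique (1970)]. The $K_y$ have a common law, so $K_y=O(\log|y|)$ almost surely.

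Apply Lemma 4 to $(u,\lambda)$ recentered at $y$, with constant $K'=K_y+CK$ and $R_0=C_*K'^2$. Hypothesis 2 holds for $R_*$ large, by the bound on $\theta$ at the origin. Then (5.1) gives
$$\sup_{|t-y|<1}\lambda(t)\lesssim K'^8=O(\log^8|y|).$$
This proves (c).

We finish with the coupling argument of Yamada and Watanabe (1971). Any two random solutions can be made conditionally independent given the values of $Z$ on a countable dense subset of $\mathcal S_0$. By Lemma 5, they then coincide. So the solution is a measurable function of $Z$, and all subsequential limits have the same law.

The limit problem and the law of $Z$ are invariant under shifts, so $u'$ is stationary. As $u'$ has only countably many jumps, it is almost surely continuous at each fixed point. By concavity, $u_n'\to u'$ at continuity points. Finally,
$$\frac{f_n(x+\delta t)-f(x)}{\gamma\delta}=u_n'(t)-t+o(1).\qquad\square$$

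## 6. The limit processes and the lower bound

**PROOF OF COROLLARY 1.** As $\xi\to\infty$, the function $\psi(\xi)$ is asymptotic in the four cases to
$$q(x)\xi^2/f,\qquad c_\alpha w\xi^\alpha/f,\qquad(2w/f)\log\xi,\qquad\kappa(x)+\int_0^1k(x,t)\,dt.$$
Solve (2.2) for $b_n\sim1/(\gamma\delta_n)$, and apply Theorem 1. □

**PROOF OF THEOREM 2.** Examples 1–3 realize every $\alpha\in[0,2]$. Existence and stationarity therefore follow from Theorem 1 and its proof. Reflecting $t$ shows that $u'(0)$ is symmetric. If it were degenerate, we would have $u=0$, then $\lambda=0$ by (a), and then $Z=0$, which is false.

Let $h\in\mathcal S_0$ be nonzero, and let $g=|D|^\alpha h$. By (b) and (c),
$$R^{-\alpha}\int u(t)g(t/R)\,dt=Z(h(\cdot/R))+O(R^{-3/4}).$$
The Gaussian term has standard deviation $R^{(1-\alpha)/2}\|h\|_\Phi$. So for every nonzero $g\in\mathcal S_0$, the variable $R^{-(1+\alpha)/2}\int u(t)g(t/R)\,dt$ has a nondegenerate normal limit. The law of $S_\alpha$ thus determines $\alpha$.

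For $\alpha=2$, take $Z=-W''$. By (b), $\lambda-u+W$ is a polynomial. By (c), its derivative at $R\,\cdot$ tends to zero as a distribution, so the polynomial is constant. Up to that constant, $u(t)-t^2/2$ is a concave majorant of $W(t)-t^2/2$, with equality on the support of $\mu$. This support is unbounded in both directions, so the majorant is the least one.

For $\alpha=0$, take $Z=-W'$. In the same way, $\lambda''+u+W'$ is constant. Put $Y(t)=\int_0^tW+t^4/24$ and $H=Y+\lambda$. Then $H\ge Y$, the function $H''=t^2/2-u+\text{const}$ is convex, and $\int(H-Y)\,dH'''=0$. These are the defining properties of the invelope [Groeneboom, Jongbloed and Wellner (2001a)], and $H'''=-S_0$. □

**PROOF OF THEOREM 3.** Take $h\in C_c^\infty(-1,1)$ with $h'(0)=1$, and let $F^{(n)}=F+2c\delta^2h_\delta$. For small $c$ and large $n$, $F^{(n)}$ satisfies (C1). Its density at $x$ is $f(x)+2c\delta$. The $\chi^2$ divergence for one observation is
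$$4c^2\delta^4\mathcal E(h_\delta,h_\delta)\lesssim c^2\delta^5\Psi(1/\delta)\lesssim c^2/n.$$
For small $c$, the two laws of the sample are therefore within $1/2$ in total variation. The probabilities of an error of at least $c\delta$ under these two laws then sum to at least $1/2$. □

## APPENDIX

Let $\Phi$ be admissible, and define
$$a(\xi)=\frac{\xi^4}{\Phi(\xi)},\qquad b(\xi)=1+\frac{a(\xi)}{\xi^2},\qquad\varpi(t)=\frac1{(1+|t|)A(1+|t|)}.$$
Then $A(r)=1/a(1/r)$, and $T^2\lesssim A(Tr)/A(r)\lesssim T^4$ for $T\ge1$. Let $\Pi_T=\chi(TD)$ and $\Pi=\Pi_1$.

By (2.3), a dyadic piece of $a$ at frequency $1/r$ has kernel $O(\{rA(r)\}^{-1}(1+|t|/r)^{-6})$. Summing the pieces gives the following bounds.

- The kernel of $a(D)$ is $O(\varpi(t))$ for $|t|\ge1$.
- For Schwartz $\varphi$, $|a(D)\varphi|\lesssim\varpi$, with a constant controlled by finitely many seminorms of $\varphi$.
- For $\varphi\in C_c^\infty(-40,40)$ and $T\ge1$,
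$$|a(D)\varphi|\lesssim\|\varphi\|_{C^6}\,\varpi,\qquad|a(D)\Pi_T\varphi(t)|\lesssim\|\varphi\|_1\,\varpi(|t|+T).\tag{A.1}$$

In particular, $a(D)v$ is defined by duality whenever $\int|v|\varpi<\infty$.

**LEMMA A.** *Let $\Theta=\int|v|\varpi<\infty$. Suppose that on $(-20,20)$, $a(D)v$ is a signed measure of total variation at most $M$. Put $v_0=\chi(\cdot/4)v$. Then*
$$|\hat v_0(\xi)|\lesssim\min\{\Theta,(M+\Theta)/a(\xi)\}.\tag{A.2}$$
*In particular, $v$ has a continuous version on $(-4,4)$. For this version,*
$$\Big|\int\chi^2v\;d(a(D)v)-\|\chi v\|_a^2\Big|\lesssim\Theta^2+\int b\,|\hat v_0|^2.\tag{A.3}$$

**PROOF.** The bound by $\Theta$ is immediate, and it implies the other bound for $|\xi|\le1$. Let $|\xi|>1$, $\phi(t)=\chi(t/4)\exp(-i\xi t)$ and $\hat G=(1-\chi)/a$. Then
$$\phi=a(D)(G*\phi)+\Pi\phi,\qquad\|G*\phi\|_\infty\le\|\hat G\hat\phi\|_1\lesssim1/a(\xi).$$
Away from 0, $G$ is smooth, and it decreases rapidly together with its derivatives. Integration by parts shows that $\{1-\chi(\cdot/10)\}(G*\phi)$ and $\Pi\phi$ have Schwartz seminorms $O(\xi^{-4})$. They contribute $O(\Theta/a(\xi))$ to $\hat v_0(\xi)=\int v\phi$. The remaining term is $\int\chi(\cdot/10)(G*\phi)\,d(a(D)v)=O(M/a(\xi))$. This proves (A.2), which implies that $\hat v_0$ and $a|\hat v_0|^2$ are integrable.

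On $(-3,3)$ we have $|a(D)(v-v_0)|\lesssim\Theta$. So $v$ may be replaced by $v_0$ in (A.3), at a cost $O(\Theta^2)$. Mollifying $\chi^2v_0$ justifies Parseval's formula. The difference to be bounded then equals
$$(2\pi)^{-3}\iiint\{a(\xi)-a(z)\}\,\hat\chi(z-\xi)\hat\chi(\xi'-z)\,\hat v_0(\xi)\overline{\hat v_0(\xi')}\,dz\,d\xi\,d\xi'.$$
This expression is real, and the product of the two factors $\hat\chi$ is invariant under $z\mapsto\xi+\xi'-z$. We may therefore replace $a(\xi)-a(z)$ by
$$\tfrac12\{a(\xi)+a(\xi')-a(z)-a(\xi+\xi'-z)\}.$$
This is a second difference of $a$, with increments $\xi-z$ and $\xi'-z$. The derivative $a'$ is locally Lipschitz, $|a''|\lesssim b$, and $b(z)\lesssim b(\xi)(1+|z-\xi|)^2$. Hence the integral over $z$ is $O(\{b(\xi)b(\xi')\}^{1/2}(1+|\xi-\xi'|)^{-2})$. Young's inequality gives (A.3). □

**PROOF OF LEMMA 4.** We prove $\theta(R)\le C_1\omega(R)$ by descending through the scales, with $C_1\ge1$ chosen below. By hypothesis 2, it holds for $R\ge R_*$. Let $R_0\le R\le R_*$, and suppose that it holds at all scales of at least $2R$.

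Replace $u$, $\lambda$, $\Phi$ and $\omega$ by $u(R\,\cdot)/R^2$, $\lambda(R\,\cdot)/A(R)$, $\Phi(\cdot/R)/\Phi(1/R)$ and $\omega(R\,\cdot)$. This preserves the three hypotheses and the constants in (2.3), and reduces us to $R=1$. Write $\omega=\omega(1)$ and $\tau=C_1\omega$. Since $\omega\lesssim C_*^{-1/2}$, we may assume $\tau\le1$. The implied constants below do not depend on $C_1$. The induction hypothesis gives $\int\lambda\varpi\lesssim\tau$.

We first remove the high frequencies of the noise. Let $\hat g(\xi)=-\{1-\chi(\xi)\}/\xi^2$, and define a distribution $V$ by $\langle V,\varphi\rangle=Z(g*\varphi)$. Suppose $\varphi$ is supported in $[-T,T]$, with $T\ge1$. As $(g*\varphi)''=\varphi-\Pi\varphi$, we have $\|(g*\varphi)(T\,\cdot)\|_*\lesssim T\|\varphi\|_1$. By hypothesis 3, $V$ is a function, and
$$|V|\lesssim\omega(T)A(T)\quad\text{almost everywhere on }[-T,T].\tag{A.4}$$
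Thus $v=\lambda-V$ satisfies $\Theta=\int|v|\varpi\lesssim\tau$.

For $h\in\mathcal S_0$, we have $\int vh''=-\int u\,\Phi(D)h+Z(\Pi h)$. Replacing $h$ by $\Phi(D)^{-1}h''$ shows that $Y=u''+a(D)v$ satisfies
$$\langle Y,h\rangle=Z(\Pi\,\Phi(D)^{-1}h''),\qquad h\in\mathcal S_0.$$
Take $h=\varphi-\Pi_T\varphi$, with $\varphi\in C_c^\infty(-40,40)$. Split the argument of $Z$ into dyadic pieces, with frequencies of order $1/r$ for $r=1,2,4,\dots$. Each piece has the form $h_r(\cdot/r)$, where $\|h_r\|_*\lesssim\|\varphi\|_1\,r/A(r)$. Hence
$$|\langle Y,h\rangle|\lesssim\|\varphi\|_1\sum_r\omega(r)\lesssim\omega\|\varphi\|_1.$$
As $T\to\infty$, $\langle Y,\Pi_T\varphi\rangle\to0$, by $u(t)=o(t^2)$, (A.1) and dominated convergence. So $|Y|\lesssim\omega$ on $(-40,40)$, and we may assume $|Y|\le1/4$ there. By (A.1),
$$|\langle u'',\varphi\rangle|\lesssim\tau\|\varphi\|_{C^6}.\tag{A.5}$$

Taking $\varphi=\chi(\cdot/20)$ gives $\mu(-20,20)\lesssim1$. Since
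$$a(D)v=\mu-(c-Y)\,dt,$$
Lemma A applies with $M\lesssim1$. For $L\ge1$, use $|\hat v_0|\lesssim\tau$ on $|\xi|\le L$, and $|\hat v_0|^2\lesssim\tau/a$ elsewhere. This gives $\int b|\hat v_0|^2\lesssim\tau^2L^3+\tau/L$. With $L=\tau^{-1/4}$, (A.3) yields
$$\int\chi^2v\,(c-Y)\,dt\le\int\chi^2v\,d\mu+C\tau^{5/4}.$$

Because $\lambda$ is right-continuous, (A.4) shows that the continuous version of $v$ satisfies $|\lambda-v|\lesssim\omega$ everywhere on $(-4,4)$. Since $\lambda=0$ almost everywhere for $\mu$, the integral on the right is $O(\omega)$. The left side is at least $\frac14\int\chi^2\lambda-C\omega$. Therefore
$$\theta(1)\le C_2(\omega+\tau^{5/4})$$
for a constant $C_2\ge1$. Choose $C_1=2C_2$, and then $C_*$ so large that $(C_1\omega)^{5/4}\le\omega$. This completes the induction.

The first bounds in (5.1) and (5.2) are now proved, the latter by (A.5). The second bound in (5.1) follows from $\|\hat v_0\|_1\lesssim1$ and (A.4).

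For the last bound, let $m$ be the convolution of $u'$ with a fixed smooth probability density rescaled to $[-\sigma,\sigma]$, where $\sigma\le1$. By (A.5), $|m'|\lesssim\omega\sigma^{-7}$ on $[-2,2]$. Since $u''\le2$,
$$m(t+\sigma)-4\sigma\le u'(t)\le m(t-\sigma)+4\sigma,\qquad|t|\le1.$$
Take $\sigma=\omega^{1/8}$. □

**PROOF OF LEMMA 5.** Let $(u_1,\lambda_1)$ and $(u_2,\lambda_2)$ be solutions, and put $\ell=\lambda_1-\lambda_2$. Constants may now depend on these solutions. By (b), the distribution $a(D)\ell+(u_1-u_2)''$ vanishes on $\mathcal S_0$, so it is a polynomial. By (c) and (A.1), both terms, evaluated at $R\,\cdot$, tend to zero as distributions. The polynomial is therefore zero, and
$$a(D)\ell=\mu_1-\mu_2.$$
By (a), $\ell\,(\mu_1-\mu_2)=-\lambda_1\mu_2-\lambda_2\mu_1\le0$.

Let $\Gamma(R)=\|\chi(\cdot/R)\ell\|_a^2$. For large $R$, apply Lemma A to $v=\ell(R\,\cdot)/A(R)$, with the symbol $a_R=A(R)a(\cdot/R)$. By (c),
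$$M\lesssim1,\qquad\Theta+\|v_0\|_2\lesssim R^{1/4}/A(R).$$
By scaling, $\Gamma(R)=RA(R)\|\chi v\|_{a_R}^2$ and $\Gamma(4R)=RA(R)\|v_0\|_{a_R}^2$. So (A.2) gives $\Gamma(4R)\lesssim R^5$.

Moreover, $1+a_R(\xi)/\xi^2\lesssim R^{-2}\{A(R)+a_R(\xi)\}$. The integral against $a_R(D)v$ in (A.3) is nonpositive. Therefore
$$\Gamma(R)\lesssim R^{-1/2}+R^{-2}\Gamma(4R).$$
Using this three times improves the bound $R^5$ to $R^3$, then to $R$, and then to $R^{-1/2}$.

Since $\Gamma(R)\to0$, the Cauchy–Schwarz inequality gives $\int\ell\,a(D)h=0$ for all $h\in\mathcal S_0$. So $\ell$ is a polynomial, and by (c) it is constant. Hence $\mu_1=\mu_2$, and (c) gives $u_1=u_2$. Both $\lambda_i$ vanish on the support of $\mu_1$, which is not empty, so $\ell=0$. □
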